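\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\cH}{\mathcal H}
\newcommand{\hb}{\hat\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Newton-Stein without Gaussianity:\\
{\Large Optimal convergence rates for GLMs with log-concave covariates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
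We ask how fast a \emph{Generalized Linear Model} can be fitted if an iteration may use only the covariance of the covariates and one multiplication by the $n\times p$ design matrix and by its transpose. The Newton-Stein method obtains curvature from the covariance through Stein's lemma, but its guarantee is local and needs nearly Gaussian covariates. We prove that for \emph{every} log-concave distribution, a Stein-type formula for the logistic Hessian holds up to an error of bounded Frobenius norm. The bound is independent of the dimension and of the coefficient vector. As a result, a subspace version of the method converges from the origin. Its contraction factor is of order $\sqrt{1/t+Rp/n}$ after $t$ iterations, up to logarithms in the second term, where $R$ bounds the norm of the solution. We prove a matching lower bound for all adaptive randomized algorithms. For fixed $R$, the optimal number of iterations for logistic regression to accuracy $\epsilon$ is
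\[
(2+o(1))\,\frac{\log(1/\epsilon)}{\log\min\{\log(1/\epsilon),\,n/p\}}+O(1).
\]
For sub-gaussian covariates, in contrast, no such algorithm has a dimension-free superlinear rate, however large $n$ is.
\end{abstract}

\section{Introduction}

Fitting a Generalized Linear Model (GLM), and logistic regression in particular, is one of the most frequent computations in statistics. With $n$ observations and $p$ coefficients, a gradient of the negative log-likelihood $\ell$ costs $O(np)$ operations and a Hessian costs $O(np^2)$. When $n\gg p\gg1$, one would like the speed of a second order method at the price of a first order one.

Erdogdu \cite{Erd15} proposed to get it from the distribution of the covariates. If they are Gaussian with covariance $\Sig$, Stein's lemma shows that the expected Hessian at any $\beta$ is
\begin{equation}\label{eq:stein}
\mu_2(\beta)\,\Sig+\mu_4(\beta)\,\Sig\beta\beta^T\Sig
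\end{equation}
for two scalars $\mu_2(\beta),\mu_4(\beta)$. One covariance estimate therefore supplies curvature for the whole run. The resulting \emph{Newton-Stein method} satisfies
\[
\|\hb^{t+1}-\beta_*\|\le\tau_1\|\hb^t-\beta_*\|+\tau_2\|\hb^t-\beta_*\|^2,
\]
where $\beta_*$ minimizes $\ell$. The coefficient $\tau_1$ contains a distance between the law of the covariates and a Gaussian law. That distance does not decrease with $n$, so the bound gives convergence only for nearly Gaussian designs, and only from a good starting point.

This leaves three questions. How much curvature information does $\Sig$ carry when the design is far from Gaussian? What is the best rate that any method can extract from it? And, as asked in \cite{Erd15}, when does the fast initial phase give way to a linear one? We answer them for log-concave designs. This class contains Gaussians, products of exponential or Laplace laws, the uniform law on any convex body, and all linear images of these. Our contributions are the following.
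\begin{itemize}
\item We prove a Stein-type lemma for all log-concave laws. The expected logistic Hessian has the form \eqref{eq:stein} up to a normalized error whose \emph{Frobenius} norm is at most an absolute constant. The error need not be small, but it can be large in only a few directions.
\item We show that a version of the Newton-Stein method with memory, started at the origin, satisfies
\begin{equation}\label{eq:intro}
\|\hb^t-\beta_*\|_{\Sig}\le CR^2\left(\frac Ct+\frac{CRp\log^3(en/p)}{n}\right)^{t/2}
\end{equation}
for all response vectors with $\|\beta_*\|_{\Sig}\le R$. Here $C$ is absolute, and $n\ge CRp\log^3(eR)$ samples suffice. The iteration count depends on $R$ at most logarithmically.
\item We prove that every algorithm that knows $\Sig$ and makes $t\le cp$ products with the design matrix and with its transpose has error at least $(c/t+cp/n)^{(t+1)/2}$ on some log-concave design. This determines the optimal iteration count, including its leading constant. It also places the end of the superlinear phase at $t\approx n/p$, up to logarithms.
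\item We prove that over the sub-gaussian designs considered in \cite{Erd15}, the error of every such algorithm is at least $c^{t+1}$, regardless of $n$. On that class a non-vanishing linear term is a property of the problem.
\end{itemize}

Earlier work is discussed in Section \ref{sec:related} and notation is fixed in Section \ref{sec:notation}. Section \ref{sec:glm} describes the model of computation. Section \ref{sec:method} presents the Stein-type lemma and the algorithm. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:discussion} lists what remains open. Proofs are in the Appendix.

\subsection{Related work}\label{sec:related}

Using a fixed multiple of the Gram matrix in place of the logistic Hessian goes back to B\"ohning and Lindsay \cite{BL88}. The Newton-Stein method \cite{Erd15} and scaled least squares \cite{EBD16} refine this with Stein's lemma, and both incur a bias for non-Gaussian designs. For Gaussian logistic regression, Chen and Mazumdar \cite{CM26} prove linear convergence of gradient descent, with contraction factors that depend on the signal strength. Chardon, Lerasle and Mourtada \cite{CLM24} show that at signal strength $R$, order $Rp$ Gaussian samples are needed for the estimator to exist. They also bound the Hessian from below for a class of designs that includes the log-concave ones. Part (a) of our Lemma \ref{lem:stein} is a standard estimate of this kind.

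Explicit superlinear rates are known for quasi-Newton methods. They set in after a number of iterations proportional to $p$ \cite{RN21}, or they need a starting point near the solution and an initial matrix near the Hessian \cite{JM23}. The bound \eqref{eq:intro} needs neither. Our algorithm itself is not new: it is minimization over the span of past gradients \cite{NZ05,DT20}, preconditioned by the covariance. For linear equations, Winther \cite{Win80} showed that conjugate gradients converge superlinearly on Hilbert--Schmidt perturbations of the identity, and we follow that idea. Our global analysis uses relative smoothness in the sense of \cite{LFN18}.

Our geometric input is Letwin's variance inequality for quadratic forms \cite{Let26}. Frobenius norms of weighted second moment matrices are central to Eldan's work on the KLS conjecture \cite{Eld13}. Eldan and Klartag \cite{EK14} used thin-shell estimates to compare the inertia matrices of convex bodies that nearly attain equality in the Brunn--Minkowski inequality, and our argument for sections is in the same spirit. The link between central sections and the curvature of centroid bodies is classical \cite{Pet61}.

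Lower bounds against adaptive matrix-vector algorithms are known for eigenvectors \cite{SER18}, least squares \cite{BHSW20} and linear systems \cite{DEM26}. From them we borrow the observation that the unexplored part of an invariant random matrix remains invariant. The factor $\sqrt{p/n}$ appears in the average-case analysis of least squares \cite{PS20}. The bounds of \cite{CMW20} for GLMs concern the error in estimating the true parameter, whereas ours concern the error in computing $\beta_*$.

\subsection{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\beta\|_{\Sig}=\|\Sig^{1/2}\beta\|$. The orthogonal projection onto a subspace $V$ is $\Pi_V$. For a unit vector $\omega$ we put $P_\omega=I-\omega\omega^T$. A random vector is \emph{isotropic} if it has mean zero and identity covariance. It is \emph{log-concave} if it has a density whose logarithm is concave. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$.

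\section{Generalized Linear Models}\label{sec:glm}

Let $\X\in\R^{n\times p}$, $n\ge p$, have i.i.d.\ rows $x_i$ with mean zero and covariance $\Sig\succ0$. For responses $y\in\R^n$ and a cumulant generating function $\phi$, the objective and its gradient are
\[
\ell(\beta)=\frac1n\sum_{i=1}^n\big[\phi(\ip{x_i}\beta)-y_i\ip{x_i}\beta\big],
\qquad
\nabla\ell(\beta)=\frac1n\X^T\big(\phi'(\X\beta)-y\big).
\]
The minimizer, when it exists, is denoted by $\beta_*$. Our main example is logistic regression, where $\phi(z)=\log(1+e^z)$. We do not assume that the responses follow the model.

\begin{definition}\label{def:alg}
A \emph{$t$-step algorithm} is a randomized procedure that is given $y$ and $\Sig$ and returns a vector $\hb\in\R^p$. It accesses $\X$ only through at most $t$ products $v\mapsto\X v$ and at most $t$ products $u\mapsto\X^Tu$. The vectors may be chosen adaptively and in any order. All other computation is free.
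\end{definition}

This covers gradient descent, accelerated gradient descent, BFGS and L-BFGS, with exact line search if desired. It covers the Newton-Stein method run with $\Sig$, and approximate message passing. It also covers truncated Newton methods, with each Hessian-vector product counted as a step.

\section{Newton-Stein Method with Memory}\label{sec:method}

As $\|\beta\|$ grows, the logistic weight $\phi''(\ip x\beta)$ concentrates near a hyperplane. A statement about the Hessian that is uniform in $\beta$ is therefore a statement about hyperplane sections.

\begin{lemma}[Stein-type lemma for log-concave laws]\label{lem:stein}
Let $f$ be an isotropic log-concave density on $\R^d$, $d\ge2$. For a unit vector $\omega$ put
\[
\mu(\omega)=\int_{\omega^\perp}f(z)\,dz,\qquad
\cH(\omega)=\int_{\omega^\perp}zz^Tf(z)\,dz .
\]
Then, for all unit vectors $\omega,\omega'$:
\begin{enumerate}[label=(\alph*)]
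\item $\mu(\omega)\asymp1$ and $cP_\omega\preceq\cH(\omega)\preceq CP_\omega$;
\item $\|\cH(\omega)-\mu(\omega)P_\omega\|_F\le C$;
\item $\|\cH(\omega)-\cH(\omega')\|\le C\|\omega-\omega'\|^{1/2}$.
\end{enumerate}
\end{lemma}

The main point is (b), for which (a) alone would give only $C\sqrt d$.

To apply the lemma to logistic regression, take $\Sig=I$ and let $\sigma=\pi/\sqrt3$. The function $r\mapsto\sigma\phi''(\sigma r)$ is a symmetric log-concave density of variance one. Let $\xi$ have this density and be independent of $x$. Then $(\xi,x)$ is isotropic and log-concave in $\R^{1+p}$. We associate with $\beta$ the quantities
\begin{equation}\label{eq:lift}
b=\sqrt{\sigma^2+\|\beta\|^2},\qquad
\omega=(\sigma,\beta)/b,\qquad
a(x)=(-\ip x\beta/\sigma,\;x).
\end{equation}
The map $x\mapsto a(x)$ parametrizes $\omega^\perp$ with Jacobian $b/\sigma$. For the density of $(\xi,x)$ we thus have
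\begin{equation}\label{eq:section}
\mu(\omega)=b\,\E[\phi''(\ip x\beta)],\qquad
\cH(\omega)=b\,\E\big[\phi''(\ip x\beta)\,a(x)a(x)^T\big].
\end{equation}
Now read off the lower right $p\times p$ block in (b) and undo the whitening. For every centered log-concave $x$ and every $\beta$,
\begin{equation}\label{eq:newstein}
\E\big[\phi''(\ip x\beta)xx^T\big]
=\E[\phi''(\ip x\beta)]\left\{\Sig-\frac{\Sig\beta\beta^T\Sig}{\sigma^2+\|\beta\|_{\Sig}^2}+\Sig^{1/2}K_\beta\Sig^{1/2}\right\},
\quad\|K_\beta\|_F\le C .
\end{equation}

The first two terms have the form \eqref{eq:stein}. A method that ignores $K_\beta$ may pay for it at every iteration. A method that remembers its past directions pays for each direction once, and $\|K_\beta\|_F$ bounds the total. This leads to Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{Newton-Stein method with memory}\label{alg}
\textbf{Input:} an approximation $\Q$ of $\Sig^{-1}$.
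\begin{enumerate}
\item Set $\hb^0=0$ and $V_0=\{0\}$.
\item For $t=0,1,2,\dots$, set
\[
q^t=\Q\nabla\ell(\hb^t),\qquad V_{t+1}=V_t+\R q^t,\qquad
\hb^{t+1}=\argmin_{\beta\in V_{t+1}}\ell(\beta).
\]
\end{enumerate}
\textbf{Output:} the current iterate.
\end{algorithm}

By the rank-one inversion formula, a Newton-Stein step from $\hb^t$ lies in the span of $\hb^t$ and $q^t$, whatever the step size and the scalars in \eqref{eq:stein}. So $\hb^{t+1}$ is at least as good as any such step. If the vectors $\X q^j$ are stored, an iteration needs one product with $\X^T$ and one with $\X$. The minimization over $V_t$ is a GLM with $t$ stored covariates. It does not involve $\X$, and a Newton step for it costs $O(nt^2)$.

\section{Theoretical results}\label{sec:theory}

We first collect the known results that we use. We then state the upper bounds, followed by the lower bounds.

\subsection{Preliminaries}\label{sec:prelim}

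Let $x,x_1,\dots,x_n$ be i.i.d.\ isotropic log-concave vectors in $\R^p$.
\begin{enumerate}[label=(F\arabic*)]
\item Integrating some variables out of a log-concave function gives a log-concave function \cite{Pre73}.
\item An isotropic log-concave density $f$ in dimension at most three satisfies $f(z)\le Ce^{-c\|z\|}$ everywhere, and $f(z)\ge c$ for $\|z\|\le1/9$ \cite{LV07,KS16}.
\item For every symmetric matrix $M$, $\Var\ip x{Mx}\le8\|M\|_F^2$ \cite{Let26}.
\item For $u\ge\sqrt p$, $\mathbb P(\|x\|\ge Cu)\le e^{-u}$ \cite{Pao06}.
\item Suppose $p\le n\le e^{\sqrt p}$. With probability at least $1-e^{-c\sqrt p}$, every matrix formed by at most $p$ of the $x_i$ has norm at most $C\sqrt p\log(en/p)$ \cite[Theorem 3.6]{ALPT10}.
\end{enumerate}
Fact (F3) is recent. Klartag's earlier bound on the Poincar\'e constant \cite{Kla23} gives it with $C\log(ep)$ in place of $8$. Using that version would replace $1/\sqrt t$ by $\sqrt{\log(ep)/t}$ in Theorems \ref{thm:upper} and \ref{thm:general}, and would change nothing else in them.

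\subsection{Log-concave covariates}

For $R\ge1$ define
\begin{equation}\label{eq:delta}
\delta=\sqrt{\frac{Rp\log^3(en/p)}{n}}+\big\|\Sig^{1/2}\Q\Sig^{1/2}-I\big\| .
\end{equation}
Neither term measures a distance to the Gaussian law.

\begin{theorem}\label{thm:upper}
Consider logistic regression with i.i.d.\ centered log-concave covariates, and let $R\ge1$. With probability at least $1-Ce^{-c\sqrt p}$ over $\X$, the following holds. For every $\Q$ with $\delta\le c$, every $y\in\R^n$ for which $\beta_*$ exists and $\|\beta_*\|_{\Sig}\le R$, and every $t\ge1$, Algorithm \ref{alg} satisfies
\[
\|\hb^t-\beta_*\|_{\Sig}\le CR^2\rho_t^{\,t},\qquad
\ell(\hb^t)-\ell(\beta_*)\le CR\,\rho_t^{\,2t},
\]
where
\[
\rho_t=\min\Big\{1-c,\ \frac{C}{\sqrt t}+C\delta\Big\}.
\]
All constants are absolute.
\end{theorem}

With $\Q=\Sig^{-1}$, the condition $\delta\le c$ holds once $n\ge CRp\log^3(eR)$. Up to the logarithm, this is the sample size needed for the estimator to exist in the Gaussian logistic model \cite{CLM24}. At this sample size, $O(\log(R/\epsilon))$ iterations already suffice, although the whitened Hessian at the solution can have condition number of order $R^2$.

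The same rate holds for other GLMs if the constants are allowed to depend on $R$.

\begin{theorem}\label{thm:general}
Let $\phi''$ be positive, bounded and Lipschitz. Then Theorem \ref{thm:upper} holds for the GLM defined by $\phi$, with constants that depend only on $\phi$ and $R$.
\end{theorem}

Both the term $1/\sqrt t$ and the term $\sqrt{p/n}$ are necessary.

\begin{theorem}\label{thm:lower}
Consider logistic regression with $n\ge Cp$ and $1\le t\le cp$. For every $t$-step algorithm there is a distribution of $(x,y)$ on $\R^p\times\{0,1\}$, with $x$ isotropic and log-concave, for which the following holds. With probability at least $3/4$, the minimizer exists, $\|\beta_*\|\le1$, and
\[
\|\hb-\beta_*\|\ge\left(\frac ct+\frac{cp}n\right)^{(t+1)/2}.
\]
\end{theorem}

Fix $R\ge1$. For logistic regression, let $T(\epsilon,n,p)$ be the least $t$ for which some $t$-step algorithm satisfies
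\[
\mathbb P\big(\beta_*\text{ exists},\ \|\beta_*\|_{\Sig}\le R,\ \|\hb-\beta_*\|_{\Sig}>\epsilon\big)\le1/2
\]
under every distribution of $(x,y)$ with centered log-concave $x$ and binary $y$.

\begin{corollary}\label{cor}
If $\epsilon\to0$ and $n/p\to\infty$ with $\log(1/\epsilon)\le p$, then
\[
T(\epsilon,n,p)=(2+o(1))\,\frac{\log(1/\epsilon)}{\log\min\{\log(1/\epsilon),\,n/p\}}+O(1).
\]
Algorithm \ref{alg} with $\Q=\Sig^{-1}$ attains this bound.
\end{corollary}

\subsection{Sub-gaussian covariates}

The analysis in \cite{Erd15} assumes light tails. The next theorem shows that light tails cannot replace log-concavity in Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:sg}
Consider logistic regression with $n\ge Cp$ and $1\le t\le cp$. For every $t$-step algorithm there is a distribution of $(x,y)$ on $\R^p\times\{0,1\}$, with $x$ isotropic and of sub-gaussian norm at most $C$, for which the following holds. With probability at least $3/4$, the minimizer exists, $\|\beta_*\|\le1$, and $\|\hb-\beta_*\|\ge c^{t+1}$.
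\end{theorem}

The hard distributions in Theorems \ref{thm:lower} and \ref{thm:sg} may be slightly misspecified. If $y$ is required to follow the logistic model exactly, both lower bounds hold with an additional factor $n^{-1/2}$; see the end of Appendix \ref{app:hard}.

\subsection{Algorithm parameters}

Algorithm \ref{alg} has no step size and does not need to know $R$. Two choices remain.
\begin{itemize}
\item \textbf{Sub-sample size.} Let $\Q$ be the inverse sample covariance of a sub-sample $S$ with $|S|\ge Cp$. The second term of \eqref{eq:delta} is then at most $C\sqrt{p/|S|}$, with probability at least $1-Ce^{-c\sqrt p}$ \cite{ALPT11}. Theorem \ref{thm:upper} is uniform in $\Q$, so $S$ may be drawn from the same data. No spiked structure is required of $\Sig$.
\item \textbf{Inner accuracy.} In whitened coordinates, the proof uses $q^t$ only through the inequality $\|q^t-g\|\le\delta\|g\|$, where $g$ is the gradient at the exact minimizer over $V_t$. It also shows that $\|g\|\ge c\|\hb^t-\beta_*\|/R^2$. To reach error $O(\epsilon)$, it is therefore enough to solve the inner problems to accuracy $c\delta\epsilon/R^2$.
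\end{itemize}

\section{Discussion}\label{sec:discussion}

For Gaussian covariates, the covariance determines the expected Hessian up to a scalar and a matrix of rank one. For log-concave covariates, it does so up to a scalar and a matrix of bounded Frobenius norm. This is enough for global convergence with a dimension-free superlinear phase, and the resulting iteration count is optimal for logistic regression. For general sub-gaussian covariates no such rate is possible.

Some questions remain. Our lower bounds apply to the model of Definition \ref{def:alg}, in which reading one row of $\X$ costs a full product. They do not limit the running time of stochastic or sub-sampled Newton methods, and they do not cover algorithms that receive $\X^T\X$ for free. We have not determined whether the logarithm in \eqref{eq:delta} is needed, or the optimal dependence of the iteration count on $R$. Poisson regression is not covered, since its weights need not be integrable under a log-concave law.

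\appendix

\section{Proof of the Stein-type lemma}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Write a random vector with density $f$ as $s\omega+z$, with $s\in\R$ and $z\in\omega^\perp$. Let $f_1$ be the density of $s$. For a unit vector $v\perp\omega$, let $f_2$ be the density of $(s,\ip zv)$. By (F1) both are isotropic and log-concave.

\medskip\noindent\textbf{(a)} We have $\mu(\omega)=f_1(0)$ and $\ip v{\cH(\omega)v}=\int r^2f_2(0,r)\,dr$. Both are of order one by (F2). Also $\cH(\omega)\omega=0$.

\medskip\noindent\textbf{(b)} Let $s_0=1/9$. By (F2), for $|s|\le s_0$,
\begin{equation}\label{eq:cond}
f_1(s)\asymp1,\qquad\E[zz^T\mid s]\preceq CP_\omega .
\end{equation}
Fix a positive semidefinite matrix $M$ on $\omega^\perp$ with $\|M\|_F\le1$. Put
\[
q(z)=\ip z{Mz}-\Tr M,\qquad m(s)=\E[q(z)\mid s].
\]
We will show that $|m(0)|\le C$.

The vector $z$ is isotropic and log-concave in $\omega^\perp$, so (F3) gives $\E q^2\le8$. With \eqref{eq:cond} this yields
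\begin{equation}\label{eq:avg}
\int_{-s_0}^{s_0}|m(s)|\,ds\le C .
\end{equation}
For $|s|\le s_0$, the conditional law of $z$ is also log-concave. By \eqref{eq:cond}, its mean $\bar z$ and its covariance $\Gamma$ have norm at most $C$. Expand $q$ around $\bar z$ and apply (F3) to $\Gamma^{-1/2}(z-\bar z)$:
\begin{equation}\label{eq:condvar}
\Var(q\mid s)\le16\|\Gamma^{1/2}M\Gamma^{1/2}\|_F^2+8\ip{M\bar z}{\Gamma M\bar z}\le C .
\end{equation}

To pass from the average \eqref{eq:avg} to the single point $s=0$, we compare $m$ with a convex function. Since $q$ is convex, (F1) shows that
\[
G(s,r)=\int_{\omega^\perp}\mathbf 1\{q(z)\le r\}\,f(s\omega+z)\,dz
\]
is jointly log-concave. Let $c_1=\frac12\inf_{|s|\le s_0}f_1(s)$. The set $\{G\ge c_1\}$ is convex, so
\[
r(s)=\inf\{r:G(s,r)\ge c_1\}
\]
is a convex function on $[-s_0,s_0]$. It is the conditional quantile of $q$ at level $c_1/f_1(s)$, and this level lies in $[c,1/2]$. Chebyshev's inequality and \eqref{eq:condvar} give $|r(s)-m(s)|\le C$. Hence $\int_{-s_0}^{s_0}|r|\le C$. By convexity,
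\[
2r(s/2)-r(s)\le r(0)\le\tfrac12\big(r(s)+r(-s)\big).
\]
Averaging over $s\in[0,s_0]$ gives $|r(0)|\le C$, and so $|m(0)|\le C$.

Finally, $m(0)=\Tr(MK)$ with $K=\cH(\omega)/\mu(\omega)-P_\omega$. Taking $M$ proportional to the positive part of $K$, and then to its negative part, gives $\|K\|_F\le C$.

\medskip\noindent\textbf{(c)} Fix a unit vector $v\in\R^d$. By Fubini's theorem, the numbers $\ip v{\cH(\omega)v}$ and $\ip v{\cH(\omega')v}$ do not change if $f$ is replaced by its marginal on a subspace containing $\omega,\omega',v$. So we may assume $d\le3$.

Let $\eta=\|\omega-\omega'\|^{1/2}$. By (a) we may assume that $0<\eta\le c$. Choose a rotation $O$ with $O\omega=\omega'$ and $\|O-I\|=\eta^2$. If $\|z\|\le1/(9\eta)$, then
\[
(1-\eta)Oz=(1-\eta)z+\eta z'\quad\text{with }\|z'\|\le1/9 .
\]
Log-concavity and (F2) give $f((1-\eta)Oz)\ge f(z)^{1-\eta}c^\eta\ge(1-C\eta)f(z)$. The map $z\mapsto(1-\eta)Oz$ sends $\omega^\perp$ onto $\omega'^\perp$. Therefore
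\begin{align*}
\ip v{\cH(\omega')v}
&=(1-\eta)^{d+1}\int_{\omega^\perp}\ip{Oz}v^2f((1-\eta)Oz)\,dz\\
&\ge(1-C\eta)\int_{\omega^\perp\cap\{\|z\|\le1/(9\eta)\}}\ip{Oz}v^2f(z)\,dz
\ \ge\ \ip v{\cH(\omega)v}-C\eta .
\end{align*}
The last step uses $\|O-I\|=\eta^2$ and the exponential bound in (F2). Exchanging $\omega$ and $\omega'$ completes the proof.
\end{proof}

\section{Concentration inequalities}

\subsection{Log-concave covariates}

Put $\Lambda=\log(en/p)$, and let $\E_n$ denote the average over the sample.

\begin{lemma}\label{lem:conc}
Let the $x_i$ be i.i.d., isotropic and log-concave. Let $w:\R\to[-1,1]$ be $1$-Lipschitz, and set
\[
\mathsf v(\beta)=\sup_{\|v\|=1}\E\big[w(\ip x\beta)^2(1+\ip xv^4)\big].
\]
With probability at least $1-Ce^{-c\sqrt p}$, for all $\|\beta\|\le n/p$, all unit vectors $v$ and all $j\in\{0,1,2\}$,
\[
\Big|(\E_n-\E)\big[w(\ip x\beta)\ip xv^j\big]\Big|
\le C\sqrt{\frac{\mathsf v(\beta)\,p\Lambda}{n}}+\frac{Cp\Lambda^3}{n}.
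\]
\end{lemma}

\begin{proof}
Let $T=C_1\Lambda$ with $C_1$ large. We claim that with probability at least $1-e^{-c\sqrt p}$,
\begin{equation}\label{eq:tail}
\sup_{\|v\|=1}\sum_{i=1}^n\ip{x_i}v^2\,\mathbf 1\{|\ip{x_i}v|>T\}\le Cp\Lambda^2 .
\end{equation}
Suppose first that $n\le e^{\sqrt p}$. By (F5), any $p$ of the terms $\ip{x_i}v^2$ sum to at most $Cp\Lambda^2<pT^2$. So fewer than $p$ terms exceed $T^2$, and \eqref{eq:tail} follows. If $n>e^{\sqrt p}$, then $\log n\le C\Lambda$. Fact (F4) with $u=2\log n$ gives $\max_i\|x_i\|\le T$ with probability at least $1-1/n$, and then the sum is empty. Note that \eqref{eq:tail} implies $\E_n|\ip xv|\le C\Lambda\|v\|$ for every $v$.

Let $\psi$ be the projection of $\R$ onto $[-T,T]$, and let $F_{\beta,v}(x)=w(\ip x\beta)\psi(\ip xv)^j$. Replace the function in the statement by $F_{\beta,v}$. By \eqref{eq:tail}, this changes its sample mean by at most $Cp\Lambda^2/n$. By (F2), it changes its expectation by at most $Ce^{-cT}\le Cp/n$.

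Take $(p/n)$-nets of the ball of radius $n/p$ and of the unit sphere. They contain at most $e^{Cp\Lambda}$ pairs $(\beta',v')$. Each $F_{\beta',v'}$ is bounded by $T^2$ and has variance at most $\mathsf v(\beta')$. Bernstein's inequality and a union bound show that, with probability at least $1-Ce^{-p}$, all pairs satisfy
\[
|(\E_n-\E)F_{\beta',v'}|\le C\sqrt{\mathsf v(\beta')p\Lambda/n}+CT^2p\Lambda/n .
\]
For a general pair $(\beta,v)$ and the nearest pair in the nets,
\[
|F_{\beta,v}(x)-F_{\beta',v'}(x)|\le T^2|\ip x{\beta-\beta'}|+2T|\ip x{v-v'}| .
\]
Both the sample mean and the expectation of the right side are at most $Cp\Lambda^3/n$. Also $\mathsf v(\beta')\le\mathsf v(\beta)+Cp/n$, by the moment bounds that follow from (F2). Combining these estimates proves the lemma.
\end{proof}

\subsection{Sub-gaussian covariates}

\begin{lemma}\label{lem:stable}
Let $\phi$ be logistic and $0<\varepsilon<1$. Let $\chi_1,\dots,\chi_n\in\R^D$ be i.i.d.\ and isotropic, with sub-gaussian norm at most $C$, where $D\le\varepsilon n$. Put
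\begin{equation}\label{eq:Psi}
\Psi(z)=\frac1n\sum_{i=1}^n\big[\phi(\ip{\chi_i}z)-y_i\ip{\chi_i}z\big].
\end{equation}
With probability at least $1-Ce^{-\varepsilon n}$, we have $\|\nabla^2\Psi(z)-\nabla^2\Psi(z')\|\le C\varepsilon$ whenever $\|z-z'\|\le c\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $\chi_I$ be the matrix with rows $\chi_i$, $i\in I$. By \cite[Theorem 5.39]{Ver10},
\[
\mathbb P\big(\|\chi_I\|>\sqrt{|I|}+C\sqrt D+u\big)\le2e^{-cu^2}.
\]
There are at most $e^{2\varepsilon n}$ sets with $|I|\le\varepsilon^2n$. With the stated probability, all of them satisfy $\|\chi_I\|^2\le C\varepsilon n$, and the full matrix has squared norm at most $Cn$.

If $\|z-z'\|\le c\varepsilon^2$, the set $I=\{i:|\ip{\chi_i}{z-z'}|>\varepsilon\}$ then has at most $\varepsilon^2n$ elements. The weights $\phi''$ at $z$ and at $z'$ differ by at most $1$ on $I$, and by at most $\varepsilon$ elsewhere. The bound follows.
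\end{proof}

\section{Proofs of the upper bounds}

Replacing $x_i$, $\beta$ and $\Q$ by $\Sig^{-1/2}x_i$, $\Sig^{1/2}\beta$ and $\Sig^{1/2}\Q\Sig^{1/2}$, we may assume that $\Sig=I$ and $\|\Q-I\|\le\delta$. Almost surely $\ell$ is strictly convex. If $\beta_*$ exists, then $\ell$ is coercive and all iterates are well defined.

\subsection{Proof of Theorem \ref{thm:upper}}

\textbf{Step 1: lifting.} For $\theta=(\theta_0,\theta')\in(0,\infty)\times\R^p$ define
\[
\Phi(\theta)=\frac{\theta_0}{\sigma}\,\E_n\,\phi\Big(\frac{\sigma\ip x{\theta'}}{\theta_0}\Big).
\]
This function is homogeneous of degree one, and $\Phi(\sigma,\beta)-\ell(\beta)$ is linear in $\beta$. In the notation of \eqref{eq:lift}, differentiation gives
\[
\nabla^2\Phi(\omega)=b\,\E_n\big[\phi''(\ip x\beta)\,a(x)a(x)^T\big].
\]
By \eqref{eq:section}, its expectation is $\cH(\omega)$.

Let $\mathcal C$ be the spherical cap of those $\omega$ for which $b\le C_0\sqrt{\sigma^2+R^2}$. The absolute constant $C_0$ is fixed in Step 2. Since $\delta\le c$, the corresponding $\beta$ have norm at most $n/p$.

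The functions $z^k\phi''(z)$, $k=0,1,2$, are Lipschitz and bounded by $Ce^{-|z|/2}$. For each of them, (F2) applied to a plane containing $\beta$ and $v$ gives $\mathsf v(\beta)\le C/b$. Expand the quadratic form of $a(x)a(x)^T$ and apply Lemma \ref{lem:conc} to these three weights. With probability at least $1-Ce^{-c\sqrt p}$,
\begin{equation}\label{eq:unif}
\|\nabla^2\Phi(\omega)-\cH(\omega)\|\le C\sqrt{\frac{bp\Lambda}n}+\frac{Cbp\Lambda^3}n\le C\delta
\qquad\text{for all }\omega\in\mathcal C .
\end{equation}
The event in the first inequality involves neither $y$ nor $\Q$. The rest of the proof is deterministic.

Both matrices in \eqref{eq:unif} annihilate $\omega$. For $\delta$ small enough, Lemma \ref{lem:stein}(a) therefore gives
\begin{equation}\label{eq:sandwich}
cP_\omega\preceq\nabla^2\Phi(\omega)\preceq CP_\omega\qquad\text{on }\mathcal C,
\end{equation}
with constants that do not depend on $C_0$. The Hessian of the Euclidean norm at $\omega$ is $P_\omega$. By homogeneity, the Hessians of $\Phi$ and of the norm are comparable throughout the convex cone over $\mathcal C$. So are their Bregman divergences. For $\theta=b\omega$ and $\theta_1=b_1\omega_1$ in that cone, this says
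\begin{equation}\label{eq:breg}
B(\theta,\theta_1):=\Phi(\theta)-\Phi(\theta_1)-\ip{\nabla\Phi(\theta_1)}{\theta-\theta_1}
\asymp b\,(1-\ip\omega{\omega_1})=\tfrac b2\|\omega-\omega_1\|^2 .
\end{equation}

Let $b_*,\omega_*$ correspond to $\beta_*$. For $\beta$ with $\omega\in\mathcal C$, put
\[
\Delta=\omega-\omega_*,\qquad
\tilde g=\nabla\Phi(\omega)-\nabla\Phi(\omega_*)=(g_0,g).
\]
Since $\nabla\Phi$ is homogeneous of degree zero and $\nabla\ell(\beta_*)=0$, we have $g=\nabla\ell(\beta)$. From \eqref{eq:breg}, and Euler's identity for the third line,
\begin{align}
\ell(\beta)-\ell(\beta_*)&=B(b\omega,b_*\omega_*)\asymp b\|\Delta\|^2,\label{eq:1}\\
\ip g{\beta-\beta_*}&=B(b\omega,b_*\omega_*)+B(b_*\omega_*,b\omega)\ge cb_*\|\Delta\|^2,\label{eq:2}\\
\ip{\tilde g}\omega&=B(\omega,\omega_*)\asymp\|\Delta\|^2.\label{eq:3}
\end{align}
The great circle arc from $\omega_*$ to $\omega$ lies in $\mathcal C$ and has length at most $\frac\pi2\|\Delta\|$. Integrate $\nabla^2\Phi$ along it, using \eqref{eq:unif} and Lemma \ref{lem:stein}(c):
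\begin{equation}\label{eq:4}
\|\tilde g\|\le C\|\Delta\|,\qquad
\|\tilde g-\cH(\omega_*)\Delta\|\le C\big(\delta+\|\Delta\|^{1/2}\big)\|\Delta\| .
\end{equation}

We measure progress by
\[
d_t=\dist(\omega_*,\R\oplus V_t)=\|\Pi_{V_t^\perp}\beta_*\|/b_*\le1 .
\]
If $d_t=0$, then this iterate and all later ones equal $\beta_*$. So assume $d_t>0$.

\medskip\noindent\textbf{Step 2: the iterates stay in the cap.} The point $\beta'=\Pi_{V_t}\beta_*$ has $b'\le b_*$. Its lift $\omega'$ is the normalized projection of $\omega_*$ onto $\R\oplus V_t$, so $\|\omega'-\omega_*\|^2\le2d_t^2$. By \eqref{eq:1},
\begin{equation}\label{eq:value}
\ell(\hb^t)-\ell(\beta_*)\le\ell(\beta')-\ell(\beta_*)\le Cb_*d_t^2 .
\end{equation}
Every $\beta\in V_t$ has $\|\Delta\|\ge d_t$. If moreover $b=C_0b_*$, then \eqref{eq:1} gives $\ell(\beta)-\ell(\beta_*)\ge cC_0b_*d_t^2$. Fix $C_0>1$ so large that this exceeds the right side of \eqref{eq:value}. By convexity, $\hb^t$ has $b<C_0b_*$, and so its lift lies in $\mathcal C$. From now on $b,\omega,\Delta,\tilde g$ refer to $\beta=\hb^t$.

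\medskip\noindent\textbf{Step 3: linear convergence.} Optimality over $V_t$ gives $g\perp V_t$. By \eqref{eq:2} and \eqref{eq:4},
\[
cb_*\|\Delta\|^2\le-\ip g{\Pi_{V_t^\perp}\beta_*}\le\|g\|\,b_*d_t\le C\|\Delta\|\,b_*d_t .
\]
Together with $\|\Delta\|\ge d_t$, this shows
\begin{equation}\label{eq:scales}
\|\Delta\|\asymp\|g\|\asymp d_t,\qquad
\big|\ip{g/\|g\|}{\Pi_{V_t^\perp}\beta_*}\big|\ge cb_*d_t .
\end{equation}
Let $v_t$ be the unit vector in the direction of $\Pi_{V_t^\perp}q^t$. The vectors $v_0,v_1,\dots$ are orthonormal. Since $\|q^t-g\|\le\delta\|g\|$, we have $\|v_t-g/\|g\|\|\le2\delta$. For $\delta\le c$ it follows that $|\ip{v_t}{\beta_*}|\ge cb_*d_t$. Hence
\begin{equation}\label{eq:linear}
d_{t+1}\le(1-c)\,d_t .
\end{equation}

\medskip\noindent\textbf{Step 4: superlinear convergence.} Put
\[
\mu=\mu(\omega_*),\qquad A=\cH(\omega_*)+\mu\,\omega_*\omega_*^T,\qquad K=A^{-1}-\mu^{-1}I .
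\]
By Lemma \ref{lem:stein}, $cI\preceq A\preceq CI$ and $\|A-\mu I\|_F\le C$. Since $K=-\mu^{-1}A^{-1}(A-\mu I)$, we get $\|K\|_F\le C$. The matrix $K$ does not depend on $t$.

We have $\ip{\omega_*}\Delta=-\|\Delta\|^2/2$, so \eqref{eq:4} and \eqref{eq:scales} give
\[
\|\Delta-\mu^{-1}\tilde g-K\tilde g\|\le C\big(\delta+d_t^{1/2}\big)d_t .
\]
Let $e_0=(1,0)$ and identify $v_t$ with $(0,v_t)$. The vector $\tilde g$ is within $C\delta d_t$ of $g_0e_0+\|g\|v_t$. The vectors $\omega$, $e_0$ and $v_t$ all lie in $\R\oplus V_{t+1}$. Therefore
\begin{equation}\label{eq:almost}
d_{t+1}=\dist(\Delta,\R\oplus V_{t+1})
\le C\big(\|Kv_t\|+\delta+d_t^{1/2}\big)d_t+|g_0|\dist(Ke_0,\R e_0).
\end{equation}

We bound the two factors of the last term. First, $|g_0|\le Cd_t$ by \eqref{eq:4}. Also $\ip g{\hb^t}=0$, so $\ip{\tilde g}\omega=g_0\sigma/b$, and \eqref{eq:3} gives $|g_0|\le Cb_*d_t^2$. The geometric mean of these bounds is
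\[
|g_0|\le Cb_*^{1/2}d_t^{3/2}.
\]
Second, let $\omega_\infty=(0,\beta_*/\|\beta_*\|)$, so that $\|\omega_*-\omega_\infty\|\le C/b_*$. The variable $\xi$ is independent of $x$ and has mean zero and variance one. Hence $\cH(\omega_\infty)e_0=\mu(\omega_\infty)e_0$. By Lemma \ref{lem:stein}(c) and $\ip{\omega_*}{e_0}=\sigma/b_*$,
\[
\|Ae_0-\mu(\omega_\infty)e_0\|\le Cb_*^{-1/2}.
\]
Multiplying by $A^{-1}/\mu(\omega_\infty)$ gives $\dist(Ke_0,\R e_0)\le Cb_*^{-1/2}$.

The powers of $b_*$ cancel, and \eqref{eq:almost} becomes
\begin{equation}\label{eq:super}
d_{t+1}\le C\big(\|Kv_t\|+\delta+d_t^{1/2}\big)\,d_t .
\end{equation}
By orthonormality, $\sum_{j<t}\|Kv_j\|\le\sqrt t\,\|K\|_F$. By \eqref{eq:linear}, $\sum_jd_j^{1/2}\le C$. Multiply the inequalities \eqref{eq:super} and apply the arithmetic-geometric mean inequality. This gives $d_t\le(C/\sqrt t+C\delta)^t$. With \eqref{eq:linear} we obtain $d_t\le\rho_t^{\,t}$.

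The bound on $\ell$ now follows from \eqref{eq:value}. The first coordinate of $\Delta$ is $\sigma/b-\sigma/b_*$, so $|b-b_*|\le bb_*\|\Delta\|/\sigma$. Thus
\[
\|\hb^t-\beta_*\|=\|b\omega-b_*\omega_*\|\le b\|\Delta\|+|b-b_*|\le Cb_*^2d_t\le CR^2\rho_t^{\,t},
\]
which completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:general}}

Constants now depend on $\phi$ and $R$. Let $H(\beta)=\E[\phi''(\ip x\beta)xx^T]$. By (F2), $H$ is bounded and Lipschitz in operator norm, and
\[
H(\beta)\succeq c\min_{|z|\le\|\beta\|}\phi''(z)\,I .
\]
Lemma \ref{lem:conc} gives $\|\nabla^2\ell-H\|\le C\delta$ on the ball of radius $n/p$.

It follows that $\ell(0)-\ell(\beta_*)\le C$, and that $\ell-\ell(\beta_*)\ge c$ on the unit sphere around $\beta_*$. By convexity, the set $\{\ell\le\ell(0)\}$ lies in a ball of radius $C$. This set contains all the iterates. For $\delta\le c$ we have $cI\preceq\nabla^2\ell\preceq CI$ on that ball.

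Put $\Delta=\hb^t-\beta_*$, $g=\nabla\ell(\hb^t)$ and $d_t=\dist(\beta_*,V_t)$. Step 3 above applies with $b_*$ replaced by $1$, and gives \eqref{eq:scales} and \eqref{eq:linear}.

Let $A=H(\beta_*)$ and $\mu=\E\phi''(\ip x{\beta_*})$. For symmetric $M$, the number $\Tr(M(A-\mu I))$ is the covariance of $\phi''(\ip x{\beta_*})$ and $\ip x{Mx}$. So (F3) gives $\|A-\mu I\|_F\le C$, and $K=A^{-1}-\mu^{-1}I$ has $\|K\|_F\le C$. Moreover $\|g-A\Delta\|\le C(\delta+d_t)d_t$. As in Step 4,
\[
d_{t+1}=\dist(\Delta,V_{t+1})\le C\big(\|Kv_t\|+\delta+d_t\big)d_t .
\]
Multiplying these inequalities as before gives $d_t\le R\rho_t^{\,t}$, and both bounds follow.\qed

\section{Proofs of the lower bounds}

We will construct designs in which $\ell$ is the restriction of a known convex function to a hidden random subspace. The first lemma treats that problem in general.

\subsection{Minimization over a hidden subspace}

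Let $\Psi$ be a convex $C^2$ function on $\R^k\oplus\R^N$, where $k\ge0$, and let $z_0\in\R^k\oplus\{0\}$. Let $H=H_1\oplus H_2$ be a symmetric block diagonal matrix. Assume that for some $\lambda,\tau,\varrho\in(0,1]$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
2\lambda I\preceq H\preceq\tfrac12I,\qquad
\frac{\Tr H_2^2}N-\Big(\frac{\Tr H_2}N\Big)^2\ge\tau^2,\\
\|\nabla^2\Psi(z)-H\|\le\frac{\lambda\tau}8\quad\text{whenever }\|z-z_0\|\le\varrho .
\end{gathered}
\end{equation}
In particular, $\lambda I\preceq\nabla^2\Psi\preceq I$ on this ball. Let $Z$ be a uniformly random $N\times m$ matrix with orthonormal columns. Put $E=\R^k\oplus Z\R^m$, and define the event
\[
\mathcal B=\big\{\|\Pi_E\nabla\Psi(z_0)\|<\lambda\varrho\big\}.
\]
On $\mathcal B$, we have $\ip{\nabla\Psi(z)}{z-z_0}>0$ for every $z\in E$ with $\|z-z_0\|=\varrho$. So on each subspace of $E$ that contains $z_0$, the function $\Psi$ has a unique minimizer, and it lies inside the ball. Let $z_*$ be the minimizer on $E$, and write its second block as $Zv_*$.

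\begin{lemma}\label{lem:hidden}
There is $c_0>0$, depending only on $\lambda$ and $\tau$, with the following property. Let $t+1\le c_0m$ and $m\le c_0N$. Suppose an algorithm knows $\Psi$, makes at most $t$ products with $Z$ and at most $t$ with $Z^T$, and returns $\hat v\in\R^m$. Then, outside an event of probability $0.01$, on $\mathcal B$ we have
\[
\|\hat v-v_*\|\ge(c_0m/N)^{(t+1)/2}\,\|\Pi_{\R^N}\nabla\Psi(z_0)\| .
\]
\end{lemma}

\begin{proof}
Condition on the randomness of the algorithm, and let it end with the additional product $Z\hat v$. Put
\[
\kappa=m/N,\qquad\eta=\lambda\tau^2/320,\qquad\tilde H=H_2-\frac{\Tr H_2}{N}I .
\]

\medskip\noindent\textbf{Step 1: what the algorithm knows.} We maintain subspaces $V\subset\R^m$ and $U\subset\R^N$, initially zero, with $ZV\subset U$ and $Z^TU\subset V$. The history determines $Z$ on $V$ and $Z^T$ on $U$. Given the history, the restriction of $Z$ to $V^\perp$ is a uniformly random isometry into $U^\perp$. Here $U^\perp$ is taken within $\R^N$.

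After subtracting its known part, each query is either void or of one of two kinds.
\begin{itemize}
\item A product $Z^Tw$, for a unit vector $w\in U^\perp$. Let $\gamma=\|Z^Tw\|^2$. We also reveal the unit vector $e=ZZ^Tw/\sqrt\gamma$. We add $Z^Tw$ to $V$, and add $w$ and $e$ to $U$.
\item A product $e=Zv$, for a unit vector $v\in V^\perp$. We add $v$ to $V$ and $e$ to $U$. In this case we set $w=0$ and $\gamma=0$.
\end{itemize}
In both cases
\[
e=\sqrt\gamma\,w+\sqrt{1-\gamma}\,\theta,\qquad\theta\in W:=(U+\R w)^\perp,\quad\|\theta\|=1 .
\]
The conditional law of $Z$ is invariant under left multiplication by orthogonal maps of $W$. Hence $\theta$ is uniform on the unit sphere of $W$. Those maps that also fix $\theta$ leave all revealed vectors unchanged, so the description of the conditional law persists after the query. We mark quantities after the query by a subscript $+$. Thus $U_+^\perp=W\cap\theta^\perp$. At all times $\dim U,\dim V\le3t+1$.

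Let $A=\R^k\oplus ZV$, let $a$ minimize $\Psi$ on $A$, and put
\[
u=\nabla\Psi(a),\qquad r=\Pi_{U^\perp}u .
\]
These vectors are determined by the history. (If there is no unique minimizer, which cannot happen on $\mathcal B$, set $r=0$.) We will show that $\|r\|$ cannot decrease quickly.

\medskip\noindent\textbf{Step 2: typical events.} Let $\mathcal K=\tilde H\Pi_W\tilde H(U+\R w)$. This subspace has dimension at most $m$ and is known before the query is answered. If $c_0$ is small, then with conditional probability at least $1-Ce^{-c\eta^2m}$,
\begin{equation}\label{eq:typ}
\begin{gathered}
|\ip\theta r|\le\eta\sqrt\kappa\|r\|,\qquad
|\ip\theta{\tilde H\Pi_Wr}|\le\eta\sqrt\kappa\|r\|,\qquad
\|\Pi_{\mathcal K}\theta\|\le\eta,\\
|\ip\theta{\tilde H\theta}|\le\eta,\qquad
\|\Pi_W\tilde H\theta\|^2\ge\tau^2-\eta,
\end{gathered}
\end{equation}
and $\kappa/2\le\gamma\le2\kappa$ for a query of the first kind.

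Indeed, \eqref{eq:typ} follows from the concentration of Lipschitz functions on the sphere. The linear forms have mean zero. Since $W$ has codimension at most $m$, the quantities $\|\Pi_{\mathcal K}\theta\|^2$ and $\ip\theta{\tilde H\theta}$ have means $O(\kappa)$, and $\|\Pi_W\tilde H\theta\|^2$ has mean at least $\tau^2-O(\kappa)$. The number $\gamma$ is the squared length of the projection of $w$ onto the uniformly random subspace $ZV^\perp$ of $U^\perp$, so it concentrates in the same way. For the same reason, and with the same probability, the final state satisfies
\begin{equation}\label{eq:final}
\|\Pi_{ZV^\perp}r\|^2\ge\kappa\|r\|^2/2 .
\end{equation}
The total failure probability is at most $Cme^{-c\eta^2m}$. This is below $0.01$, because $m\ge1/c_0$. We assume all these events, and $\mathcal B$, from now on.

\medskip\noindent\textbf{Step 3: one query.} We have $A_+=A\oplus\R e$. Let $D=a_+-a$ and $\alpha=\ip De$. Then $u_+-u=\bar HD$, where $\bar H$ is an average of Hessians over a segment in the ball. Also $u\perp A$, $u_+\perp A_+$ and $\ip ue=\ip re$. Hence
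\[
\lambda\|D\|^2\le\ip D{\bar HD}=-\alpha\ip re,\qquad
|\ip re|=|\ip{\bar HD}e|\le\|D\| .
\]
It follows that
\begin{equation}\label{eq:D}
|\ip re|\le\|D\|\le|\ip re|/\lambda,\qquad|\alpha|\ge\lambda\|D\| .
\end{equation}

Suppose first that $|\ip rw|\le\|r\|/2$. This includes all queries of the second kind. By \eqref{eq:typ} and \eqref{eq:D},
\[
\|\Pi_{U_+^\perp}r\|\ge\tfrac34\|r\|,\qquad
\|u_+-u\|\le\|D\|\le\sqrt\kappa\|r\|/\lambda\le\tfrac14\|r\| .
\]
So $\|r_+\|\ge\|r\|/2$.

Suppose next that $|\ip rw|>\|r\|/2$. Then $\|D\|\ge|\ip re|\ge\sqrt\kappa\|r\|/4$. The query may remove all of $r$, but moving to $a_+$ creates a new unexplored component of the gradient. We detect it with the vector
\[
\zeta=\Pi_{U_+^\perp}\tilde H\theta=\Pi_W\tilde H\theta-\ip\theta{\tilde H\theta}\theta .
\]
By \eqref{eq:typ},
\[
\|\zeta\|\ge\tau/2,\qquad
|\ip r\zeta|\le2\eta\sqrt\kappa\|r\|\le8\eta\|D\|,\qquad
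|\ip{\tilde Hh}\zeta|\le2\eta\|h\|\ \text{ for }h\in U+\R w .
\]
The second block of $D$ is $\alpha\sqrt{1-\gamma}\,\theta+h$, with $h\in U+\R w$ and $\|h\|\le\|D\|$. This block is orthogonal to $\zeta$, and $H$ is block diagonal. Hence
\[
\ip{HD}\zeta=\alpha\sqrt{1-\gamma}\,\|\zeta\|^2+\ip{\tilde Hh}\zeta .
\]
Now $\ip{r_+}\zeta=\ip r\zeta+\ip{HD}\zeta+\ip{(\bar H-H)D}\zeta$. Divide by $\|\zeta\|$, and use \eqref{eq:hyp}, \eqref{eq:D} and $\sqrt{1-\gamma}\ge1/2$:
\[
\|r_+\|\ge\Big(\frac{\lambda\tau}4-\frac{\lambda\tau}8-\frac{20\eta}\tau\Big)\|D\|
=\frac{\lambda\tau}{16}\|D\|\ge\frac{\lambda\tau}{64}\sqrt\kappa\,\|r\| .
\]

\medskip\noindent\textbf{Step 4: the output.} In the final state $\hat v\in V$, so $\dist(z_*,A)\le\|\hat v-v_*\|$. Let $u_*=\nabla\Psi(z_*)$. Since $u-u_*\perp A$,
\[
\lambda\|a-z_*\|^2\le\ip{u-u_*}{a-z_*}\le\|a-z_*\|\dist(z_*,A).
\]
Since $u_*\perp E$,
\[
\|a-z_*\|\ge\|\Pi_E(u-u_*)\|=\|\Pi_{ZV^\perp}r\| .
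\]
With \eqref{eq:final} and Step 3, these give
\begin{equation}\label{eq:out}
\|\hat v-v_*\|\ge\lambda\sqrt{\kappa/2}\;2^{-(t+1)}\Big(\frac{\lambda\tau\sqrt\kappa}{64}\Big)^t\|r_0\|,
\end{equation}
where $r_0$ is the initial value of $r$.

If $z_0$ minimizes $\Psi$ on $\R^k\oplus\{0\}$, then $r_0=\Pi_{\R^N}\nabla\Psi(z_0)$ and \eqref{eq:out} is the stated bound. We adopt this as a standing convention: \emph{in the conclusion of the lemma, the gradient is evaluated at the minimizer $a_0$ of $\Psi$ on $\R^k\oplus\{0\}$.} When the center $z_0$ in \eqref{eq:hyp} is another point, we have $\|a_0-z_0\|\le\|\Pi_{\R^k}\nabla\Psi(z_0)\|/\lambda$, and so
\begin{equation}\label{eq:r0}
\|r_0\|\ge\|\Pi_{\R^N}\nabla\Psi(z_0)\|-\lambda^{-1}\|\Pi_{\R^k}\nabla\Psi(z_0)\| .
\end{equation}
Below we use the lemma only in the form $\|\hat v-v_*\|\ge(c_0m/N)^{(t+1)/2}\|r_0\|$, together with \eqref{eq:r0}.
\end{proof}

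\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:sg}}\label{app:hard}

In each construction we draw i.i.d.\ pairs $(\chi_i,y_i)$, with $\chi_i\in\R^k\oplus\R^N$, independently of $Z$. We take $k+m=p$ and set
\[
x_i=(I_k\oplus Z)^T\chi_i .
\]
With $\Psi$ as in \eqref{eq:Psi}, we have $\ell(\beta)=\Psi((I_k\oplus Z)\beta)$. Reveal all the $(\chi_i,y_i)$ to the algorithm. A product with $\X$ or $\X^T$ can then be simulated by one product with $Z$ or $Z^T$. The last $m$ coordinates of $\beta_*$ form $v_*$. So Lemma \ref{lem:hidden}, applied conditionally on the $(\chi_i,y_i)$, bounds $\|\hb-\beta_*\|$ from below.

Call an event \emph{likely} if it has probability at least $0.99$. The hypotheses let us assume that $p$ and $n/p$ exceed any given absolute constant. Each construction uses fewer than $25$ likely events. By averaging, there is then a fixed $Z$ for which they all hold with conditional probability at least $3/4$. For this $Z$ the pairs $(x_i,y_i)$ are i.i.d., and their law is the required distribution.

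\medskip\noindent\textbf{First construction: the term $p/n$.} Take $k=0$, $m=p$ and $N=\lfloor\varepsilon n\rfloor$, where $\varepsilon$ is a small absolute constant. Let $\chi_i\sim\mathsf N(0,I_N)$, and let the $y_i$ be independent fair coins. Then $x_i\sim\mathsf N(0,I_p)$.

Take $z_0=0$ and $H=\nabla^2\Psi(0)=\frac1{4n}\sum_i\chi_i\chi_i^T$. It is likely that $I/8\preceq H\preceq I/2$. The Marchenko--Pastur law with ratio $\varepsilon$ has variance $\varepsilon$, so it is also likely that the eigenvalues of $H$ have variance at least $\varepsilon/64$. Take $\lambda=1/16$, $\tau=\sqrt\varepsilon/8$ and $\varrho=c\varepsilon^2$. For small $\varepsilon$, the bound $C\varepsilon$ of Lemma \ref{lem:stable} is below $\lambda\tau/8$. So \eqref{eq:hyp} is satisfied.

The vector $\nabla\Psi(0)$ has law $\mathsf N(0,I_N/(4n))$. It is likely that its norm is at least $\sqrt\varepsilon/4$, and that its projection onto $E$ has norm at most $\sqrt{p/n}<\lambda\varrho$. Thus $\mathcal B$ holds, $\|\beta_*\|\le1$, and
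\begin{equation}\label{eq:lowA}
\|\hb-\beta_*\|\ge(cp/n)^{(t+1)/2}.
\end{equation}

\medskip\noindent\textbf{Second construction: a hidden change of variance.} Fix a bounded random variable $s$ with
\[
\E s=0,\qquad\E s^2=1,\qquad\E s^3\ne0,
\]
whose density is $e^{-\psi}$ on an interval, with $\psi''\ge c_s>0$. For example, standardize the density proportional to $e^{-u-u^2/L}$ on $[0,L]$. Its skewness tends to $2$ as $L\to\infty$, so any large $L$ will do.

Since $\phi''(z)=\frac14-\frac{z^2}{16}+O(z^4)$, there is $b_0\in(0,1/2]$ with $|b_0s|\le1$ and
\[
\nu:=\E[s\,\phi''(b_0s)]\ne0 .
\]
Fix $\alpha_0>0$ with $|\alpha_0s|\le1/2$. All these numbers are absolute constants.

Let $m<p$, let $N$ be even, and put $J=I_{N/2}\oplus(-I_{N/2})$. Define $\chi=(s,g,h)$, where $g\sim\mathsf N(0,I_{k-1})$ is independent of $(s,h)$, and
\[
h\mid s\sim\mathsf N(0,I_N+\alpha_0sJ),\qquad
\mathbb P(y=1\mid\chi)=\phi'(b_0s)+\varepsilon_1\operatorname{sign}(h_1).
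\]
The constant $\varepsilon_1\in(0,1/4]$ is chosen below. The vector $\chi$ is isotropic and has sub-gaussian norm at most $C$. The same then holds for $x$, for every $Z$.

Take $z_0=(b_0,0,0)$ and $H=\E\nabla^2\Psi(z_0)$. This matrix is block diagonal, and
\[
\phi''(1)I\preceq H\preceq I/4,\qquad H_2=\E[\phi''(b_0s)]\,I+\alpha_0\nu J .
\]
So the first line of \eqref{eq:hyp} holds with $\lambda=\phi''(1)/2$ and $\tau=\alpha_0|\nu|$.

Suppose that $N\le\varepsilon n/2$ and $p\le\varepsilon n/2$. The vectors $\phi''(b_0s_i)^{1/2}\chi_i$ are sub-gaussian. By \cite[Remark 5.40]{Ver10}, it is likely that $\|\nabla^2\Psi(z_0)-H\|\le C\sqrt\varepsilon$. With Lemma \ref{lem:stable}, the second line of \eqref{eq:hyp} follows for a small absolute $\varepsilon$ and $\varrho=c\varepsilon^2\le1/2$.

The mean of $\nabla\Psi(z_0)$ is $-\varepsilon_1\E|h_1|$ times the coordinate vector of $h_1$, and $\E|h_1|\asymp1$. The covariance of $\nabla\Psi(z_0)$ is at most $I/n$. Hence
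\[
\E\|\Pi_E\nabla\Psi(z_0)\|^2\le\varepsilon_1^2+p/n,\qquad
\E\|\Pi_{\R^k}\nabla\Psi(z_0)\|^2\le p/n .
\]
Take $\varepsilon_1=\lambda\varrho/100$ and $n/p$ large. By Markov's inequality, $\mathcal B$ is likely. By Chebyshev's inequality and \eqref{eq:r0}, it is likely that $\|r_0\|\ge c$. On $\mathcal B$ we have $\|\beta_*\|\le b_0+\varrho\le1$. Lemma \ref{lem:hidden} now gives
\begin{equation}\label{eq:lowB}
\|\hb-\beta_*\|\ge(cm/N)^{(t+1)/2},
\end{equation}
provided that $t+1\le c_0m$, $m\le c_0N$ and $N\le\varepsilon n/2$. We take $m=\lceil(t+1)/c_0\rceil$, which is less than $p$ because $t\le cp$.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:sg}.} Take $N=2\lceil m/c_0\rceil$. Then $N\le Cp\le\varepsilon n/2$, and \eqref{eq:lowB} is the claimed bound.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:lower}.} Take $N=2\lceil C_2m^2\rceil$, with $C_2\ge1/c_0$ large. We check that it is likely, over $Z$, that $x$ is log-concave.

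Let $M=Z^TJZ$. Given $s$, the vector $u=Z^Th$ has law $\mathsf N(0,I+\alpha_0sM)$. Up to a constant, the negative log-density of $x=(s,g,u)$ is therefore
\[
\Big[\psi(s)+\tfrac12\log\det(I+\alpha_0sM)\Big]+\tfrac12\|g\|^2+\tfrac12\ip u{(I+\alpha_0sM)^{-1}u}.
\]
The last term is jointly convex in $(s,u)$, by the convexity of the matrix fractional function \cite[Example 3.4]{BV04}. The second derivative of the bracket is
\[
\psi''(s)-\tfrac12\alpha_0^2\|(I+\alpha_0sM)^{-1}M\|_F^2\ \ge\ c_s-2\alpha_0^2\|M\|_F^2 .
\]
Since $\Tr J=0$ and $J^2=I$, each entry of $M$ has second moment at most $2/N$. So $\E\|M\|_F^2\le2m^2/N\le1/C_2$. For large $C_2$, it is likely that the bracket is convex, and then $x$ is log-concave.

If $N\le\varepsilon n/2$, then \eqref{eq:lowB} gives the lower bound $(c/t)^{(t+1)/2}$. We use whichever of this bound and \eqref{eq:lowA} is larger. If $N>\varepsilon n/2$, then $t^2\ge cn$, so $1/t\le Ct/n\le Cp/n$, and \eqref{eq:lowA} alone suffices.\qed

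\medskip\noindent\textbf{Well-specified responses.} The first construction follows the logistic model with coefficient vector zero. In the second, take $\varepsilon_1=0$. The minimizer $a_0$ on $\R^k\oplus\{0\}$ depends only on the $(s_i,g_i,y_i)$. Given these,
\[
r_0=\frac1n\sum_{i=1}^n\big(\phi'(\ip{\chi_i}{a_0})-y_i\big)h_i
\]
is a centered Gaussian vector. It is likely that $\|a_0\|\le1$ and $\sum_i\ip{\chi_i}{a_0}^2\le Cn$. At least half of the coefficients in the sum are then bounded away from zero, so the covariance of $r_0$ is at least $cI/n$. Hence it is likely that $\|r_0\|\ge c/\sqrt n$. The rest of the argument is unchanged.

\subsection{Proof of Corollary \ref{cor}}

Put $L=\log(1/\epsilon)$ and $M=\min\{L,n/p\}$. Then $M\to\infty$ and $p\to\infty$. Fix $\eta\in(0,1)$.

For the upper bound, let $t=\lceil(2+\eta)L/\log M\rceil$. Then $t\ge M/\log M$, and $\delta\le M^{-1/2+o(1)}$ when $\Q=\Sig^{-1}$. So $\rho_t\le M^{-1/2+o(1)}$. Theorem \ref{thm:upper} bounds the error by $CR^2e^{-(1+\eta/2-o(1))L}$, which is eventually at most $\epsilon$.

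For the lower bound, let $t=\lfloor(2-\eta)L/\log M\rfloor-1$. There is nothing to prove if $t<1$. Otherwise $t=o(L)$, so eventually $t\le cp$ and $1/t+p/n\ge1/M$. Theorem \ref{thm:lower} gives error at least
\[
(c/M)^{(t+1)/2}\ge e^{-(1-\eta/2+o(1))L}>\epsilon
\]
with probability at least $3/4$. Hence $T(\epsilon,n,p)>t$. Letting $\eta\to0$ completes the proof.\qed

\end{document}
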